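# Subpolynomial Evaluation Complexity of Partially Separable Convex Problems with Bounded Bandwidth or Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case bounds for quasi-Newton and truncated-Newton methods are proved with tridiagonal objectives and rest on a restriction of the iterates to a slowly growing subspace. We ask whether banded problems remain hard for methods that exploit their structure. We consider sums of $m$ convex element functions that can be evaluated separately, and we count sweeps, in which every element is evaluated once. If the interaction graph has bounded treewidth and the elements map unit cubes to $[0,1]$, then $m^{o(1)}\log(1/\varepsilon)$ sweeps give accuracy $\varepsilon$. No smoothness is needed. For smooth, strongly convex sums with bounded bandwidth and condition number $Q$, it follows that $Q^{o(1)}\log(1/\varepsilon)$ sweeps suffice in every dimension, whereas generalized first-order methods need on the order of $\sqrt Q\log(1/\varepsilon)$ iterations. Without strong convexity, the rate $k^{-2}$ is replaced by a dimension-free rate faster than every power of $k$. The bounds count evaluations only, not arithmetic operations. The main tool is a covering theorem for trees of nonnegative low-rank kernels.

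**Keywords** Partially separable functions · Banded Hessians · First-order methods · Complexity analysis

**Mathematics Subject Classification** 90C25 · 90C06 · 90C60

## 1 Introduction

Jensen and Diehl [1] showed that the common quasi-Newton methods, started from a multiple of the identity, and the truncated-Newton method obey Nesterov's lower bounds for first-order methods [2]. In high dimension they need on the order of $\sqrt Q\log(1/\varepsilon)$ iterations on smooth, strongly convex problems with condition number $Q$. On smooth convex problems they cannot improve on the rate $k^{-2}$. The hard instances are quadratics with tridiagonal Hessians, on which each iteration reaches only one new coordinate.

Large problems are often given as sums of small element functions, as in discretized optimal control. Some methods use this structure and leave the subspaces considered in [1]. Examples are sparse finite differences [3] and partitioned quasi-Newton updates [4,5]. The usual extension of lower bounds to arbitrary methods [6] rotates the objective, which destroys the structure. Nor is the unrotated instance hard, since a few gradients reveal a tridiagonal quadratic completely [3]. This shortcut is not available for a general convex chain $\sum_i f_i(x^i,x^{i+1})$. There, the region in which one element must be learned depends on all the other elements.

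To our knowledge, all existing iteration bounds for general sums of this kind contain a power of the condition number, the inverse accuracy or the number $m$ of elements. Cutting-plane methods need on the order of $m\log(1/\varepsilon)$ iterations. Interior-point methods reduce this to about $\sqrt m\log(1/\varepsilon)$; see the discussion in [7]. Dong et al. [7] obtain a total of $O(m\log(m/\varepsilon))$ element evaluations, but these are selected one after another. Mokhtari and Patitucci [8] use ordinary gradients to obtain the rate $k^{-3}$ when the Hessian is sparse and Lipschitz continuous. For the more special class of separable objectives under linear constraints, Hochbaum and Shanthikumar [9] refine grids by means of proximity theorems.

Two questions arise. (i) Must the number of iterations grow like a power of the length of the chain? (ii) Can a nonquadratic banded objective restore the lower bounds of [1,2], or at least some polynomial lower bound, for methods that exploit the structure?

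**Contributions** We answer both questions in the negative when the elements are convex and can be evaluated separately. For bounded treewidth and normalized elements, a deterministic method needs

$$m^{O(1/\log\log\log m)}\log(1/\varepsilon)$$

evaluations of each element, made in parallel across the elements. For smooth, strongly convex sums of bounded bandwidth, $m$ can be replaced by $Q$. The results are statements of information-based complexity in the sense of [6]. We do not bound the computation between evaluations, and the constants depend on the bandwidth or treewidth.

Section 2 defines the methods and states the main theorem. Section 3 constructs the method from a covering theorem. Section 4 treats smooth banded problems and compares the result with generalized first-order methods. Section 5 concludes, and two longer proofs are given in the appendices.

## 2 Element-Wise Methods

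We write $x=[x^1,\dots,x^n]^T$, and $x_I$ for the subvector with indices in $I$. We consider partially separable objectives

$$f(x)=\sum_{i=1}^m f_i(x_{I_i}), \tag{1}$$

where the index sets $I_i$ are known and cover $\{1,\dots,n\}$, and the convex *elements* $f_i$ are unknown. A minimizer is denoted $x^\star$, and $f^\star=f(x^\star)$.

The *interaction graph* joins two variables if they occur in a common $I_i$. The *treewidth* of (1) is the treewidth of this graph. We say that (1) has *bandwidth* $b$ if $I_i=\{i,\dots,i+b\}$ for $i=1,\dots,n-b$. Its treewidth is then at most $b$.

**Definition 2.1** A *sweep* evaluates every element $f_i$ at one point, chosen separately for each $i$. It returns the value and, for differentiable elements, the gradient. An *element-wise method* is a deterministic rule that selects the points of each sweep, and the final output, from the known parameters and the previous answers.

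A sweep involves as many element evaluations as one evaluation of $f$ and $\nabla f$. For bandwidth $b$, elements whose indices agree modulo $b+1$ have no variables in common. A sweep can then be carried out by $b+1$ evaluations at ordinary points of $\mathbb R^n$, with the elements reported separately as in [4].

For comparison, we recall the lower bounds. A *generalized first-order method* [1] selects $x_k\in x_0+\mathcal S_k$, where $\mathcal S_0=\{0\}$ and

$$\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}\{\nabla f(z)+\nabla^2f(z)w : z\in x_0+\mathcal S_k,\ w\in\mathcal S_k\}.$$

**Theorem 2.1** [1, Theorems 2.1, 2.2 and 4.1], [2] *Let $1\le k\le\frac12(n-1)$. There is a convex quadratic with $L$-Lipschitz gradient on which every generalized first-order method has*

$$f(x_k)-f^\star\ge \frac{3L\|x_0-x^\star\|_2^2}{32(k+1)^2}.$$

*For $Q\ge8$, there is a strongly convex quadratic with condition number at most $Q$ on which every such method has*

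$$\|x_k-x^\star\|_2^2\ge\tfrac12e^{-ck/\sqrt Q}\|x_0-x^\star\|_2^2,$$

*where $c$ is an absolute constant.*

Both instances are sums of positive multiples of $(x^i\pm x^{i+1})^2$ and convex functions of single variables. They are therefore of the form (1) with bandwidth one.

Throughout the paper, let

$$\theta(t):=\frac1{\ln\ln\ln(t+100)},\qquad t\ge2,$$

so that $\theta(t)\to0$ as $t\to\infty$. Our main result is the following.

**Theorem 2.2** *For every $b\ge1$ there is a constant $C$ with the following property. Let $m\ge2$, let the sets $I_1,\dots,I_m$ have treewidth at most $b$, and let $0<\varepsilon<1$. There is an element-wise method which, for all continuous convex elements $f_i:[0,1]^{I_i}\to[0,1]$, returns $x\in[0,1]^n$ with $f(x)-f^\star\le\varepsilon$ after at most*

$$m^{C\theta(m)}\,\lceil\log_2(m/\varepsilon)\rceil$$

*sweeps. It uses function values only. The sweeps form $\lceil\log_2(m/\varepsilon)\rceil$ stages, and all points of a stage are chosen at the start of that stage.*

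*Proof* See Section 3.3. □

## 3 An Inner-Approximation Method

The method maintains a polyhedral inner approximation of the epigraph of each element, as in classical inner linearization [10]. Each stage refines these approximations on a list of grids. The grids of different elements must be chosen simultaneously, and they must work wherever the solution lies. The following theorem shows that short lists suffice.

A *kernel* is a function $S:X\times Y\to\mathbb R$ on a product of nonempty sets. Its *rank* is the dimension of the span of its columns $S(\cdot,y)$. Inequalities between functions on $X$ are pointwise.

**Theorem 3.1** *For every $d$ there is a constant $C_d$ with the following property. Let $p\ge2$ be even and $J\ge p^p$. Suppose that every node $v$ of the complete $p$-ary tree of depth $J$ carries a kernel $S_v:X\times Y\to[0,1]$ of rank at most $d$, and that the kernel of each inner node is the sum of the kernels of its children. Then every leaf $i$ has a list $R_i$ of at most $C_d^J$ functions $r:X\to[0,\infty)$ such that*

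$$\sum_i\min\{r(\xi): r\in R_i,\ r\ge S_i(\cdot,y)\}\le C_d^J\qquad\forall\,\xi\in X,\ y\in Y. \tag{2}$$

*Proof* See "Appendix 1". □

The lists $R_i=\{1\}$ would give the bound $p^J$, the number of leaves. The content of the theorem is that $C_d$ does not depend on $p$.

We will repeatedly use a classical device of Auerbach. A *maximal basis* of a compact set $D\subset\mathbb R^d$ is a basis of $\operatorname{span}D$, chosen from $D$, that spans a parallelepiped of maximal volume. By Cramer's rule, every point of $D$ has all its coefficients in $[-1,1]$ with respect to such a basis.

### 3.1 The Tree

**Lemma 3.1** *Let (1) have treewidth at most $b$. There are an even $p\ge2$ and a depth $J$ with $p^p\le J=O_b(\theta(m)\ln m)$, and a placement of the elements at distinct leaves of the complete $p$-ary tree of depth $J$, with the following property. For every node $v$, at most $3b+3$ variables occur both in an element below $v$ and in an element not below $v$.*

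*Proof* A graph with $n$ vertices and treewidth at most $b$ has a rooted binary tree decomposition of depth $O_b(\log n)$ whose bags have at most $3b+3$ vertices [11]. Here $n\le(b+1)m$. Each $I_i$ is a clique and so lies in some bag. Attach the elements assigned to a bag as leaves of a balanced binary tree of copies of that bag, inserting one more copy to keep the tree binary. The resulting depth is $D=O_b(\ln m)$. The variables that a subtree shares with the rest lie in the bag at its root.

Let $p$ be the largest power of two with $p^p\le\max\{4,\sqrt{\ln m}\}$, and put $J=\max\{p^p,\lceil D/\log_2p\rceil\}$. Then $1/\log_2p=O(\theta(m))$, so $J=O_b(\theta(m)\ln m)$. Complete the binary tree to depth $J\log_2p$, move each element down to a leaf, and retain only every $(\log_2p)$th level. The set of elements below a node is then empty, a singleton, or the set below one of the original nodes. □

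From now on, $d=3b+5$, $\Gamma=C_d^J$ and $q=\lceil16d\Gamma\rceil$.

### 3.2 The Method

The epigraph of $f_i$ defines the convex cone

$$K_i=\{(\tau,z,t):\tau>0,\ z/\tau\in[0,1]^{I_i},\ t\ge\tau f_i(z/\tau)\}\cup\{(0,0,t):t\ge0\}.$$

It lies in a space of dimension at most $d$, and one value of $f_i$ decides whether a given point belongs to it.

Let $Z$ be the linear space of all $y=(y_1,\dots,y_m)$ of the form $y_i=(\tau,z_{I_i},t_i)$, with common $\tau\in\mathbb R$ and $z\in\mathbb R^n$. On $Z$ we have the linear functions $\tau(y)=\tau$ and $\operatorname{val}(y)=\sum_it_i$. The minimizer corresponds to $y^\star\in Z$ with $y_i^\star=(1,x^\star_{I_i},f_i(x^\star_{I_i}))$.

The state of the method consists of a number $\Delta>0$ and finitely generated cones $P_i\subseteq K_i$. Initially $\Delta=m$, and $P_i$ is generated by $(0,0,1)$ and the points $(1,z,1)$ with $z\in\{0,1\}^{I_i}$. From the state we define

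$$P=Z\cap\prod_iP_i,\qquad V=\min\{\operatorname{val}(y):y\in P,\ \tau(y)=1\},\qquad \nu(y)=\frac{\operatorname{val}(y)-(V-2\Delta)\tau(y)}{4\Delta}.$$

With $P_i^*$ denoting the dual cone, let

$$Y=\{y\in P:\nu(y)\le1\},\qquad X=\Big\{\xi\in\prod_iP_i^*:\ \sum_i\xi_i^Ty_i=\nu(y)\ \ \forall y\in Z\Big\}.$$

On $P$ we have $\nu\ge\tau/2$. A nonzero $y\in P$ with $\tau(y)=0$ has $\operatorname{val}(y)>0$. Hence $\nu>0$ on $P\setminus\{0\}$, and $Y$ is compact.

Suppose that $\zeta\in\prod_iP_i^*$ satisfies $\zeta^Ty\le1$ on $Y$. Then $\nu(y)-\zeta^Ty\ge0$ on $P$. By Farkas' lemma, the dual cone of $P$ is $Z^\perp+\prod_iP_i^*$. Therefore

$$\text{there is }\xi\in X\text{ with }\xi_i-\zeta_i\in P_i^*\text{ for all }i. \tag{3}$$

In particular, $X$ is nonempty.

**Lemma 3.2** *The kernels $S_v(\xi,y)=\sum_{i\text{ below }v}\xi_i^Ty_i$ on $X\times Y$ satisfy the assumptions of Theorem 3.1.*

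*Proof* They are nonnegative and additive, and the root kernel equals $\nu(y)\le1$. For the rank, regard $S_v(\xi,\cdot)$ as a linear function on $Z$. Suppose that $y\in Z$ has $\tau=0$, has $\sum_{i\text{ below }v}t_i=0$, and vanishes in the shared variables of Lemma 3.1. Replacing $y_i$ by zero for all $i$ not below $v$ gives a vector $\tilde y\in Z$. Then $S_v(\xi,y)=\nu(\tilde y)=0$ for all $\xi\in X$. These vectors $y$ form a subspace of codimension at most $3b+5$. □

**Algorithm 1** (one stage)

1. Take lists $R_i$ from Theorem 3.1 for the kernels of Lemma 3.2.
2. For each element $i$ and each $r\in R_i$, take a maximal basis $h_1,\dots,h_{d'}$, $d'\le d$, of
$$D_i(r)=\{y_i: y\in Y,\ S_i(\cdot,y)\le2r\}.$$
3. For each such basis, test all points $\frac1q\sum_ln_lh_l$ with integers $|n_l|\le2q$ for membership in $K_i$.
4. Add the members to the generators of $P_i$, and halve $\Delta$.

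Steps 1 and 2 depend only on the state and require no evaluations. We fix some deterministic selection in these steps. A stage takes at most

$$\Gamma(4q+1)^d=m^{O_b(\theta(m))} \tag{4}$$

sweeps.

### 3.3 Convergence

The invariant of the method is

$$V-f^\star\le\Delta\qquad\text{and}\qquad y^\star\in Y-Y. \tag{5}$$

Quantities after a stage are marked by $+$.

**Lemma 3.3** *If (5) holds before a stage, then there is $\bar y\in Y$ with $y^\star+\frac18\bar y\in P^+$.*

*Proof* Write $y^\star=y'-y''$ with $y',y''\in Y$, and put $y=\frac12(y'+y'')\in Y$. Consider the polyhedra

$$U_i=\{w\in P_i:y_i^\star+w\in P_i^+\}.$$

Let $r\in R_i$ satisfy $r\ge S_i(\cdot,y)$; such an $r$ exists by (2). Since the kernels are nonnegative, $y_i'$ and $y_i''$ belong to $D_i(r)$. Hence $y_i^\star=\sum_lc_lh_l$ with $|c_l|\le2$.

The point $\frac1q\sum_l\lceil qc_l\rceil h_l$ is tested in Step 3. It is the sum of $y_i^\star\in K_i$ and a nonnegative combination of the $h_l\in P_i$, so it is accepted. Adding another nonnegative combination of the $h_l$ gives $y_i^\star+\frac1q\sum_lh_l\in P_i^+$. Thus

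$$w_i(r):=\frac1q\sum_lh_l\in U_i,\qquad \xi_i^Tw_i(r)\le\frac{2d}q\,r(\xi)\quad\forall\xi\in X. \tag{6}$$

Suppose that $\frac18Y$ does not meet $U=\prod_iU_i$. Since $Y$ is compact and contains zero, strict separation and scaling give $\zeta$ with

$$\zeta^Tw\le1\quad\forall w\in Y,\qquad\zeta^Tw>\tfrac18\quad\forall w\in U.$$

As $U_i+P_i\subseteq U_i$, we have $\zeta_i\in P_i^*$. Take $\xi$ from (3), and let $r_i$ attain the minima in (2) for $(\xi,y)$. Then (6) gives the contradiction

$$\frac18<\sum_i\zeta_i^Tw_i(r_i)\le\sum_i\xi_i^Tw_i(r_i)\le\frac{2d\Gamma}q\le\frac18.\qquad\square$$

*Proof of Theorem 2.2* Initially $V=\Delta=m$. We have $y^\star=y'-y''$ with $y_i'=(1,x^\star_{I_i},1)$ and $y_i''=(0,0,1-f_i(x^\star_{I_i}))$. Since $\nu(y')=\frac12$ and $\nu(y'')\le\frac14$, the invariant (5) holds.

Assume (5) before a stage, and define the linear function $E(y)=\operatorname{val}(y)-f^\star\tau(y)$. On $P$ we have $E\le4\Delta\nu$ and $\tau\le2\nu$. For $u=\frac18\bar y$ from Lemma 3.3, both $u$ and $y^\star+u$ belong to $P^+$, and

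$$E(y^\star+u)=E(u)\le\Delta^+,\qquad\tau(u)\le\tfrac14,\qquad1\le\tau(y^\star+u)\le\tfrac54.$$

Scaling $y^\star+u$ to $\tau=1$ shows that $V^+-f^\star\le\Delta^+$. Since $V^+\ge f^\star$, we also have $4\Delta^+\nu^+\le E+2\Delta^+\tau$ on $P^+$. Hence $u$ and $y^\star+u$ belong to $Y^+$, and (5) holds after the stage.

After $\lceil\log_2(m/\varepsilon)\rceil$ stages we have $V\le f^\star+\varepsilon$. The vector $z$ of a minimizer in the definition of $V$ satisfies $f(z)\le V$, and the method returns it. The number of sweeps follows from (4). □

## 4 Smooth Banded Problems and Generalized First-Order Methods

We now return to unconstrained problems on $\mathbb R^n$. For a smooth, strongly convex banded objective, the influence of one variable on another decays exponentially with their distance; see [12] for the quadratic case. An overlapping domain decomposition therefore reduces the problem to chains of length $O(Q\ln Q)$. This removes the dimension from Theorem 2.2.

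**Theorem 4.1** *For every $b\ge1$ there is a constant $C$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be a sum (1) of convex elements with bandwidth $b$. Suppose that $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu$ and $L$ are known and $Q=L/\mu\ge2$. For every $x_0$ and $0<\varepsilon\le\frac12$, an element-wise method returns $x$ with*

$$\|x-x^\star\|_2^2\le\varepsilon\|x_0-x^\star\|_2^2$$

*after at most $Q^{C\theta(Q)}\ln(1/\varepsilon)$ sweeps.*

*Proof* See "Appendix 2". □

**Corollary 4.1** *For every $b\ge1$ and $\alpha>0$ there is a constant $C$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be a sum (1) of convex elements with bandwidth $b$. Suppose that $f$ has a minimizer and an $L$-Lipschitz gradient, with $L$ known. For every $x_0$ and $k\ge1$, an element-wise method using at most $k$ sweeps returns $x$ with*

$$f(x)-f^\star\le\frac{CL\|x_0-x^\star\|_2^2}{k^\alpha}.$$

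*Proof* Put $\varepsilon=k^{-\alpha}$ and $\tilde f(x)=f(x)+\frac12\varepsilon L\|x-x_0\|_2^2$, and distribute the added term among the elements. The condition number of $\tilde f$ is at most $1+1/\varepsilon$. Its minimizer $\tilde x$ satisfies $\|\tilde x-x_0\|_2\le R:=\|x^\star-x_0\|_2$. Theorem 4.1 gives $\|x-\tilde x\|_2^2\le\frac12\varepsilon R^2$ after $k^{o(1)}$ sweeps. Then

$$f(x)\le\tilde f(x)\le\tilde f(\tilde x)+\tfrac12\varepsilon LR^2\le f^\star+\varepsilon LR^2.$$

The number of sweeps is at most $k$ once $k$ exceeds a constant depending on $b$ and $\alpha$. For smaller $k$, return $x_0$. □

The instances of Theorem 2.1 belong to the classes just considered. On these classes, the worst-case number of sweeps is therefore smaller than the worst-case number of generalized first-order iterations by more than any polynomial, as a function of $Q$ in the strongly convex case and of $1/\varepsilon$ in the convex case.

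*Remark 4.1* We use both the convexity of the elements and separate access to them. A convex function with a banded Hessian need not have a global decomposition into convex elements of the same size; see [13]. The results make no claim about such functions, or about an oracle that reports only $f$ and $\nabla f$.

## 5 Conclusions

We asked whether the length of a chain forces polynomially many iterations, and whether a nonquadratic banded objective can restore a polynomial lower bound. For separately accessible convex elements and fixed bandwidth, neither is the case. No lower bound of the form $m^c$, $Q^c$ or $\varepsilon^{-c}$ with $c>0$ holds for the number of sweeps on the respective classes. On these classes, the bounds for quasi-Newton and truncated-Newton methods in [1] reflect the subspace restriction and not the information that the elements provide.

The method is not proposed for practical use. The function $\theta$ decays very slowly, and we have not shown that the lists in Theorem 3.1 can be found in polynomial time. An efficient construction, the exact subpolynomial order, and the case in Remark 4.1 remain open.

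## Appendix 1: Proof of Theorem 3.1

In this appendix, $C$ denotes constants that depend only on $d$. All probability spaces are finite, and outcomes of probability zero are discarded. Entropy $H$ and mutual information $I$ use natural logarithms, and $\ln^+t=\ln\max\{1,t\}$.

We first prove an average version of the theorem along a random path from the root to a leaf. Along the path we maintain a majorant of $S_v(\cdot,y)$. Recording the branching probabilities keeps the majorant accurate, but costs $O(p)$ in entropy per level. Lemma A.2 allows us to forget almost all of this record. It uses an entropy-increment argument in the style of [14].

The first lemma is a standard bound on total sensitivity; compare [15].

**Lemma A.1** *Let $S\ge0$ have rank at most $d$, let $y$ be random, and put $M=\mathbb E\,S(\cdot,y)$. Let $\lambda$ be the least number in $\{1,2,4,\dots\}$ with $S(\cdot,y)\le\lambda M$. Then $\mathbb E\lambda\le3d$.*

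*Proof* The functions $S(\xi,\cdot)$ span a subspace of $L^1$ of dimension at most $d$, and $\|S(\xi,\cdot)\|_{L^1}=M(\xi)$. A maximal basis $(g_l)$ of the unit ball of this subspace gives $S(\xi,y)\le M(\xi)\sum_l|g_l(y)|$. Hence $\lambda\le1+2\sum_l|g_l(y)|$. □

The second lemma uses the weighted cutting lemma [16,17] in the following form. For every $\eta>0$ and every finitely supported distribution on hyperplanes in $\mathbb R^d$, the space is covered by at most $N(d,\eta)$ convex cells, each of which is crossed with probability at most $\eta$. A hyperplane *crosses* a cell if it meets the cell without containing it. Geometric partitions are used in a related way in [18].

**Lemma A.2** *Let $S\ge0$ have rank at most $d$. Let $y,A_1,\dots,A_t$ be random variables, and let $r_l\ge S(\cdot,y)$ be a function on $X$ determined by $A_l$. Then there are a variable $\sigma$ determined by $(y,A_1,\dots,A_t)$ and a function $r$ determined by $\sigma$ such that, for every outcome,*

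$$S(\cdot,y)\le r\le2d^2r_l\quad\text{for some }l, \tag{7}$$

*and*

$$H(\sigma)\le C+\frac Ct\sum_{l=1}^tI(\sigma;A_l). \tag{8}$$

*Proof* Identify $y$ with its column $S(\cdot,y)$, regarded as a point of $\mathbb R^d$. Take a maximal basis of those possible values of $y$ whose columns are at most $r_l$. Let $B_l$ be the set of combinations of this basis with coefficients in $[-1,1]$. Then $B_l$ is determined by $A_l$, contains $y$, and is an intersection of $2d$ closed halfspaces. Every column in $B_l$ is at most $d\,r_l$.

We partition the set of values of $(y,A_1,\dots,A_t)$ recursively. Consider a part that has not been stopped, and work with probabilities conditional on it. Let $y'$ be an independent copy of $y$, and let $\iota$ be independent and uniform on $\{1,\dots,t\}$.

*Case 1: $\mathbb P(y'\notin B_\iota)\le1/(8d)$.* Draw independent copies $y^{(1)},\dots,y^{(2d)}$ and put $r=\sum_aS(\cdot,y^{(a)})$. With probability at least $\frac34$, all copies lie in $B_\iota$, and then $r\le2d^2r_\iota$.

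Among the $2d+1$ columns of $y,y^{(1)},\dots,y^{(2d)}$, at least $d+1$ are not used in a given maximal basis. By nonnegativity, each of these is bounded by the sum of the other $2d$ columns. Exchangeability gives $\mathbb P(S(\cdot,y)\le r)>\frac12$.

We can therefore fix the copies so that (7) holds with probability at least $\frac14$. Split the part according to whether (7) holds. Where it holds, stop and assign $r$.

*Case 2: $\mathbb P(y'\notin B_\iota)>1/(8d)$.* Apply the cutting lemma with $\eta=1/(32d^2)$ to a hyperplane drawn uniformly from the $2d$ hyperplanes defining $B_\iota$. Assign to each point one cell containing it, and let $F$ and $F'$ be the cells of $y$ and $y'$.

The probability that one of the hyperplanes of $B_\iota$ crosses $F'$ is at most $1/(16d)$. If none does and $y'\notin B_\iota$, then $F'$ is disjoint from $B_\iota$. Hence

$$\mathbb P(F'\cap B_\iota=\emptyset)\ge\frac1{16d},\qquad\mathbb P(F\cap B_\iota=\emptyset)=0.$$

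These probabilities refer to the product law and the joint law of $F$ and $(\iota,A_\iota)$, respectively. The data-processing inequality for relative entropy gives

$$\frac1t\sum_lI(F;A_l)=I(F;\iota,A_\iota)\ge-\ln\Big(1-\frac1{16d}\Big)\ge\frac1{16d}.$$

Since $H(F)\le\ln N(d,\eta)$, it follows that $H(F)\le\frac Ct\sum_lI(F;A_l)$. Split the part according to $F$.

Every step stops a part or splits it properly, so the process terminates. Let $\sigma$ be the final part. By the chain rule, $H(\sigma)$ is the sum of the entropies of the splits, each weighted by the probability of the part being split.

The stopped parts are disjoint, so the parts treated under Case 1 have probabilities summing to at most $4$. They contribute at most $4\ln2$. By the chain rule for mutual information, the parts treated under Case 2 contribute at most $\frac Ct\sum_lI(\sigma;A_l)$. □

For $\omega=(\xi,y)$ and a system of lists, let $c_i(\omega)$ denote the $i$th minimum in (2), with $\min\emptyset=\infty$.

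**Lemma A.3** *Under the assumptions of Theorem 3.1, let $(\omega,i)$ be a random pair, where $\omega\in X\times Y$ and $i$ is a leaf. There are weights $\rho(\omega,i)\ge0$, with $\sum_i\rho(\omega,i)\le2^J$ for each $\omega$, and lists of size at most $C^J$ such that*

$$\mathbb P\big(c_i(\omega)\le C^J\rho(\omega,i)\big)\ge\tfrac12.$$

*Proof* Let $v_0,\dots,v_J=i$ be the path from the root.

*Step 1: Rounded branching probabilities.* For each child $v$ of $v_{j-1}$, put

$$a_j(v)=\frac1p\max\big\{1,\lceil p\,\mathbb P(v_j=v\mid\omega,v_{j-1})\rceil\big\}.$$

The $p$ entries of the vector $a_j$ are positive multiples of $1/p$ with sum at most $2$. Hence $a_j$ takes at most $\binom{2p}p\le4^p$ values. Put $\rho_j=\prod_{u\le j}a_u(v_u)$. Define $\rho(\omega,i)=\rho_J$ for pairs of positive probability, and $\rho(\omega,i)=0$ otherwise. Then $\sum_i\rho(\omega,i)\le2^J$.

We will construct variables $\sigma_j$ determined by $(\omega,v_j)$, and functions $r_j\ge S_{v_j}(\cdot,y)$ determined by

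$$G_j=(v_j,\sigma_1,\dots,\sigma_j).$$

We start with $r_0=1$ and measure the size of $r_j$ by $\gamma_j=r_j(\xi)/\rho_j$.

*Step 2: Propagating a majorant.* Suppose that $r_s$ has been constructed, and put $r_{s,s}=r_s$. For $u>s$ we define a number $\lambda_{s,u}$ and a function $r_{s,u}\ge S_{v_u}(\cdot,y)$. The function will be determined by $(G_s,v_u,A_{s,u})$, where

$$A_{s,u}=(a_{u'},\lambda_{s,u'})_{s<u'\le u}.$$

Put $T=(G_s,v_{u-1},A_{s,u-1},a_u)$. For each child $v$ of $v_{u-1}$, let $M_v=\mathbb E[S_v(\cdot,y)\mid T]$, and let $\lambda_v$ be the factor given by Lemma A.1 conditional on $T$. Since $T$ determines $r_{s,u-1}$, additivity of the kernels gives $\sum_vM_v\le r_{s,u-1}$. Set

$$\lambda_{s,u}=\lambda_{v_u},\qquad r_{s,u}=\lambda_{s,u}M_{v_u},\qquad\beta_{s,u}=\frac{M_{v_u}(\xi)}{a_u(v_u)\,r_{s,u-1}(\xi)},$$

with $0/0=0$. These quantities are determined by $(\omega,v_u)$, and $T$ is determined by $(\omega,v_{u-1})$. Since $\mathbb P(v_u=v\mid\omega,v_{u-1})\le a_u(v)$, we obtain

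$$\mathbb E[\lambda_{s,u}\mid T]\le\sum_va_u(v)\,3d\le6d,\qquad\mathbb E[\beta_{s,u}\mid\omega,v_{u-1}]\le1. \tag{9}$$

Comparison with the distribution that gives $2^h$ the probability $2^{-h-1}$ yields

$$H(\lambda_{s,u})\le\mathbb E\ln(2\lambda_{s,u})\le\ln(12d). \tag{10}$$

For $e>s$, define

$$\Xi_{s,e}=\ln^+\prod_{s<u\le e}\frac{\lambda_{s,u}}{6d}+\ln^+\prod_{s<u\le e}\beta_{s,u}.$$

In each inequality of (9), the conditioning determines the earlier factors of the corresponding product. Both products therefore have expectation at most one, and $\mathbb E\,\Xi_{s,e}\le2$. Moreover,

$$\frac{r_{s,e}(\xi)}{\rho_e}=\gamma_s\prod_{s<u\le e}\lambda_{s,u}\beta_{s,u}\le\gamma_s\,(6d)^{e-s}\exp(\Xi_{s,e}). \tag{11}$$

*Step 3: Combining majorants.* Write $j\in\{1,\dots,J\}$ in base $p$, with digits $j_0,j_1,\dots$. For each $l\in\{0,\dots,p-1\}$ with $j_l\ne0$, the $l$th *window* of $j$ is the interval $(s,e]$ with

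$$s=p^{l+1}\lfloor j/p^{l+1}\rfloor,\qquad e=p^l\lfloor j/p^l\rfloor.$$

The lowest nonzero digit of $e$ is in position $l$. A window is thus determined by its right end, and we write $\Xi_e=\Xi_{s,e}$. If $e$ ends no window, put $\Xi_e=0$.

Call the window *long* if $j_l\ge p/2$. In that case

$$j-e<p^l\le\tfrac2p(e-s). \tag{12}$$

Call $j$ *good* if it has at least $p/4$ long windows. For $j$ uniform among $p^p$ consecutive integers, the number of long windows is binomial with parameters $p$ and $\frac12$. By Chebyshev's inequality and $J\ge p^p$, at most $8J/p$ indices are not good.

If $j$ is not good, let $\sigma_j$ be constant and $r_j=r_{j-1}$. This is a valid majorant, because the kernels decrease along the path.

If $j$ is good, condition on $(G_{j-1},v_j)$. For each long window $(s,e]$, the function $r_{s,e}$ is then determined by $A_{s,e}$, and $r_{s,e}\ge S_{v_e}(\cdot,y)\ge S_{v_j}(\cdot,y)$. Let $\sigma_j$ and $r_j$ be given by Lemma A.2 for these majorants. Then $\sigma_j$ is determined by $(\omega,v_j)$, as required.

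*Step 4: Size of the final majorant.* We use $a_u(v_u)\ge1/p$. If $j$ is not good, then $\gamma_j\le p\gamma_{j-1}$. If $j$ is good, then (7) gives a long window with

$$\gamma_j\le2d^2p^{j-e}\,r_{s,e}(\xi)/\rho_e.$$

By (11), (12) and $p^{2/p}\le3$,

$$\ln^+\gamma_j\le\ln^+\gamma_s+(j-s)\ln(36d^3)+\Xi_e,\qquad s<e\le j.$$

Apply these inequalities backwards from $J$ for each outcome. Every $\Xi_e$ and every index that is not good occurs at most once. Hence

$$\mathbb E\ln^+\gamma_J\le J\ln(36d^3)+2J+\frac{8J}p\ln p\le CJ. \tag{13}$$

*Step 5: Entropy of the final majorant.* With sums over all windows $(s,e]$ of $j$, put

$$\Psi_j=\sum H(A_{s,e}\mid G_j),\qquad\Phi_j=\sum I(\sigma_j;A_{s,e}\mid G_{j-1},v_j),$$

and $\Psi_0=0$. Then $\Psi_j+\Phi_j=\sum H(A_{s,e}\mid G_{j-1},v_j)$. If $p^p$ divides $j$, there are no windows and both terms vanish.

Otherwise, let $l<p$ be the position of the lowest nonzero digit of $j$. The windows of $j$ in higher positions are also windows of $j-1$. The remaining window $(s,j]$ is the union of $\{j\}$ and the windows of $j-1$ in positions at most $l$. Among the latter, the one in position $l$ is $(s,j-p^l]$, if that interval is nonempty.

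Consequently, $A_{s,j}$ is determined by the variables $A$ of these windows of $j-1$, by $a_j$, and by the $p^l$ numbers $\lambda_{s,u}$ with $j-p^l<u\le j$. Subadditivity of entropy and (10) give

$$\Psi_j+\Phi_j\le\Psi_{j-1}+p\ln4+p^l\ln(12d).$$

Each of the $p$ values of $l$ occurs for at most $J/p^l$ indices $j$. Summing over $j$ gives $\sum_j\Phi_j\le CpJ$. Every application of Lemma A.2 had $t\ge p/4$, so the factor $p$ cancels:

$$H(G_J\mid i)\le\sum_jH(\sigma_j\mid G_{j-1},v_j)\le CJ+\frac Cp\sum_j\Phi_j\le CJ. \tag{14}$$

*Step 6: The lists.* Let $C_0$ be a constant valid in both (13) and (14). Let $R_i$ consist of the functions $r_J$ belonging to those values of $G_J$ that have probability at least $e^{-4C_0J}$ conditional on the leaf $i$. Then $|R_i|\le e^{4C_0J}$. By Markov's inequality, each of the events $r_J\notin R_i$ and $\gamma_J>e^{4C_0J}$ has probability at most $\frac14$. Outside these events, $c_i(\omega)\le e^{4C_0J}\rho(\omega,i)$. □

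*Proof of Theorem 3.1* Let $N=p^J$ be the number of leaves. Since $p\le J$, we have $\ln N\le C^J$.

For a leaf $i$, the columns of $S_i$ lie in the unit ball of a space of dimension at most $d$ with the supremum norm. The same holds for the rows. Partition the rows and the columns into at most $(5N)^d$ classes each, of diameter at most $1/N$. The *$i$-type* of $(\xi,y)$ is its pair of classes. Choose a finite set $\Omega\subseteq X\times Y$ that represents every occurring combination of $i$-types over all leaves.

Fix a distribution $\pi$ on $\Omega$. Start with the lists $\{1\}$, and let

$$W=\sum_\omega\pi(\omega)\sum_ic_i(\omega),$$

so that initially $W=N$. If $W>0$, apply Lemma A.3 to the distribution $\pi(\omega)c_i(\omega)/W$, and add the resulting lists to the current ones. The new value of $W$ is at most $W/2+(2C)^J$. After $\lceil\log_2N\rceil$ repetitions, the lists have size at most $C_1^J$ and $W<C_1^J$, for a constant $C_1$ depending only on $d$.

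This holds for every $\pi$. By the separation theorem in $\mathbb R^\Omega$, there is a finitely supported random system of lists, each of size at most $C_1^J$, with

$$\sum_i\mathbb E\,c_i(\omega)\le C_1^J+1\qquad\forall\omega\in\Omega. \tag{15}$$

Fix a leaf $i$. For each occurring $i$-type $\kappa$, choose $\omega_\kappa=(\xi_\kappa,y_\kappa)\in\Omega$ of that type with minimal $\mathbb E\,c_i(\omega_\kappa)$. A random list satisfies $c_i(\omega_\kappa)\le2\,\mathbb E\,c_i(\omega_\kappa)$ with probability at least $\frac12$. There are at most $(5N)^{2d}$ types. By the union bound, some union of $O(d\ln N)$ such lists satisfies all these inequalities at once.

Replace each $r$ in this union by

$$\hat r=\frac1N+\sup\{S_i(\cdot,y'):y'\in Y,\ S_i(\cdot,y')\le r\},$$

with $\sup\emptyset=0$, and call the resulting list $R_i$. Its size is at most $C^J$. We have $\hat r\le r+1/N$, and $\hat r$ varies by at most $1/N$ on a row class. If $r\ge S_i(\cdot,y_\kappa)$, then $\hat r$ majorizes every column in the class of $y_\kappa$.

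Finally, let $(\xi,y)$ be arbitrary, with representative $\omega\in\Omega$. If its $i$-type is $\kappa$, then the $i$th minimum in (2) is at most

$$2\,\mathbb E\,c_i(\omega_\kappa)+2/N\le2\,\mathbb E\,c_i(\omega)+2/N.$$

Summing over the $N$ leaves and using (15) proves (2). □

## Appendix 2: Proof of Theorem 4.1

It suffices to show that $Q^{O_b(\theta(Q))}$ sweeps reduce the squared distance to $x^\star$ by a factor of five. Let $x$ be the current point and put $e=x-x^\star$. The elements are differentiable, since they are finite convex functions with a differentiable sum. One sweep gives their values and gradients at $x$, and hence $g=\nabla f(x)$.

Put $t=\lceil Q\ln(10Q)\rceil$ and $\ell=bt$. Partition $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. For a block $B$, let $D$ consist of the indices within distance $\ell$ of $B$, and let $N$ consist of those within distance $\ell+b$. Every index lies in at most five of the sets $N$.

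Let $\varphi(z)$ be the value of $f$ when $x_D$ is replaced by $z$, and let $z^\star$ minimize $\varphi$. The partial derivatives of $f$ with indices in $D$ depend only on the variables in $N$. Therefore

$$\|\nabla\varphi(x_D^\star)\|_2\le L\|e_N\|_2,\qquad\|g_D\|_2\le L\|e_N\|_2. \tag{16}$$

*The exact local solution.* Apply the gradient method with step $1/L$ to $\varphi$, starting from $x_D^\star$. By (16), the initial distance to $z^\star$ is at most $Q\|e_N\|_2$, and each step contracts it by $1-1/Q$.

By induction on $s$, the iterate after $s$ steps agrees with $x^\star$ at all indices whose distance from $\{1,\dots,n\}\setminus D$ exceeds $sb$. For $s=t$ these indices include $B$. Hence

$$\|z_B^\star-x_B^\star\|_2\le(1-1/Q)^tQ\|e_N\|_2\le\tfrac1{10}\|e_N\|_2. \tag{17}$$

*The computed local solution.* Put $R=\|g_D\|_2/\mu$. Then $\|z^\star-x_D\|_2\le R\le Q\|e_N\|_2$. If $R=0$, take $\hat z=x_D$. Otherwise, consider $\varphi$ on the cube $x_D+[-R,R]^D$. Up to a known constant, it is the sum of two kinds of convex elements:

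- The first kind are the elements $f_i$ with $I_i\cap D\ne\emptyset$, minus their linearizations at $x$.
- The second kind are the terms $g^j(z^j-x^j)+\mu R^2$ for $j\in D$.

For a displacement supported on $I_i$, the linearization error of $f_i$ is at most that of $f$, because the other elements are convex. Hence all these elements take values in $[0,(b+1)LR^2]$ on the cube.

After rescaling, Theorem 2.2 applies with treewidth at most $b$ and $O_b(Q\ln Q)$ elements. Use it with accuracy $1/(200(b+1)Q^3)$. After $Q^{O_b(\theta(Q))}$ sweeps it gives $\hat z$ with

$$\varphi(\hat z)-\varphi(z^\star)\le\frac{\mu R^2}{200Q^2},\qquad\text{so}\qquad\|\hat z-z^\star\|_2\le\frac R{10Q}\le\tfrac1{10}\|e_N\|_2. \tag{18}$$

Each $f_i$ takes part in at most five local problems. All local problems can therefore be solved concurrently with five times as many sweeps. Define the new point by $x_B^+=\hat z_B$ for every block. By (17) and (18),

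$$\|x^+-x^\star\|_2^2\le\frac1{25}\sum_B\|e_N\|_2^2\le\frac15\|x-x^\star\|_2^2.\qquad\square$$
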